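# Beyond Zero-Mean Rounding: Sound Test Oracles for Round-to-Nearest Kernels on Shuffled Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic test oracles for numerical kernels obtain tolerances of order $\sqrt n\,u$, for sums of length $n$ and unit roundoff $u$, by assuming that rounding errors have conditional mean zero. Round-to-nearest hardware need not satisfy this assumption. We remove it. The tester shuffles the input along its reduction axes, which preserves the exact result. For every input $x$ and every summation tree chosen independently of the shuffle, the actual error is then, with high probability, at most a computable *drift* plus $O(\lambda\sqrt n\,u\|x\|_1)$, where $\lambda$ is the square root of a logarithm. We assume $4\le n\le1/(16u)$ and no overflow or underflow. Given worst-case enclosures for the other operations, the bound composes through whole tensor programs.

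For a single sum the drift is unavoidable, with leading constant one. Some correct kernel attains it on an input within relative distance $7\sqrt n\,u$ of $x$, up to an additive $O(\lambda nu\|x\|_2\log n)$ when $n\le u^{-2/3}$. For addends of comparable magnitude, this gap is of square-root order up to logarithms. Every tree's error also concentrates within the same gap around its median. The results are theoretical, and we report no experiments.

## 1 Introduction

A GPU kernel may add the terms of a reduction in any order, so a test must accept many outputs. The classical order-independent bound allows an error of about $nu\|x\|_1$. Observed errors are usually much smaller, and a test that uses this bound overlooks faults.

Shi's numoracle [1] derives tighter, input-specific regions for tensor programs. Its accumulation rule replaces $n$ by a multiple of $\sqrt n$, using a model in which each rounding error has mean zero given the earlier ones. Shi identifies two limitations. First, the false-alarm probability refers to executions of the model, and says nothing by itself about a deterministic GPU. Second, no theorem says that the regions are tight. This leaves the question of what tolerance a real round-to-nearest kernel with unknown reduction order needs on a given input.

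We use the freedom of order to answer it. Permuting a reduction axis leaves the reference result unchanged and assigns the addends to random leaves of the kernel's unknown tree. This does not center the rounding errors. It does make their systematic part predictable: up to a square-root term, that part is bounded using only the sizes of subtrees and the residues of short random sums modulo the accumulator's spacing. A recursion on sizes then maximizes it over all trees.

Under the assumptions of Section 3.2, our contributions are:

- *Calculus.* We define the drift of an input and show how to estimate it in $O(n^2)$ operations, or bound it in $O(n\log^2n)$ (Sections 4 and 6).
- *Soundness.* We prove a false-alarm bound for actual round-to-nearest sums and for whole programs. It holds for every fixed input, with probability over the tester's shuffle (Theorems 1 and 2).
- *Tightness.* For a single sum, we show that a correct kernel attains the bound on a nearby input, up to an explicit additive gap (Theorem 3).
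- *The square-root law.* We bound the fluctuations of every tree on every input, and bound the drift of independent addends with smooth densities (Theorems 4 and 5).

Earlier square-root bounds assume a law for the rounding errors or require stochastic rounding [3–9]. Earlier order-independent bounds for actual arithmetic are worst-case [2, 13]. To our knowledge, no previous bound of square-root type covers arbitrary fixed data and all trees under deterministic rounding (Section 8).

## 2 Background and Motivation

### 2.1 Arithmetic and Reduction Trees

Let $\mathbb F$ be the binary floating-point numbers with $p$ significand bits and unbounded exponent, and let $u=2^{-p}$. The spacing in the binade $[2^j,2^{j+1}]$ is $2u2^j$. We write $\mathrm{fl}$ for rounding to nearest with ties to even, and $\mathrm{fl}^+$ for rounding to nearest with ties upward. Both are nondecreasing and have relative error at most $u$. Moreover,

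$$\mathrm{fl}(z)\le \mathrm{fl}^+(z)\le \mathrm{fl}(z')\qquad\text{whenever } z<z'. \tag{1}$$

A *tree* $T$ is a full binary tree with leaves numbered $1,\dots,n$. Given $x\in\mathbb R^n$, leaf $i$ holds $x_i$, and each internal node holds $\mathrm{fl}$ of the sum of its children. The root holds $T(x)$. Allowing real leaves covers the unrounded products of fused multiply-adds.

The function $T$ is nondecreasing in every coordinate. With $s=\sum_i x_i$, a tree of height $h<1/u$ satisfies [2]

$$|T(x)-s|\le\gamma_h\|x\|_1,\qquad \gamma_h=\frac{hu}{1-hu}. \tag{2}$$

### 2.2 Two Ways Existing Bounds Fail

**The zero-mean model rejects correct kernels.** Draw 4,096 values from $10^3+\mathcal N(0,1)$, one of the input families of [1], and round them to bf16. Sum their squares sequentially in fp32. With probability above 0.99, all entries lie in $[992,1008]$ and at most 240 differ from 1000. At least 3,000 additions then start in $[2^{30},2^{32})$.

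Since $10^6\equiv64\pmod{256}$, adding $10^6$ to a multiple of 256 in this range loses 64 and returns a multiple of 256. Below $2^{30}$, adding $10^6$ within a binade is exact. Each exceptional entry, and each of the at most 13 changes of binade, offsets the loss by at most 256. The error is therefore below $-1.2\times10^5$.

For this single output at $\delta=10^{-6}$, the probabilistic rule of [1] allows less than $9\times10^4$. Shi warns that the model can fail on structured data. The example shows that low-precision storage can create such structure from random data.

**Accepting every order forces a linear tolerance.** Let $n\le1/(16u)$ be a large power of two, draw the $x_i$ uniformly from $\mathbb F\cap[1,2)$, and put $g=2un$. With high probability, about $n/4$ addends have residue modulo $g$ in $(g/4,g/2)$, and the others sum to about $9n/8$.

Sum the others pairwise, then add the selected addends one at a time. Each of these additions loses more than $g/4$, so the error has order $nu\|x\|_1$. A square-root tolerance therefore requires some independence between the tree and the placement of the data. A shuffle supplies it.

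## 3 Problem Formulation

### 3.1 Programs and Shuffles

Following [1], a reference is a straight-line tensor program with a precision plan. A correct implementation performs the prescribed operations and may choose the tree of each sum. A contraction is an elementwise product followed by a sum.

An axis is *free* if only elementwise operations, broadcasts, maxima and sums use it. Examples are the hidden axis of RMSNorm, the class axis of softmax and the contraction axis of a plain matrix product.

**Definition 1 (Shuffle).** A shuffle draws a uniform permutation of each free axis and applies it to every input tensor carrying that axis, including weights and masks. The tester undoes it on the outputs.

**Definition 2 (Soundness under shuffling).** An oracle is $\delta$-sound under shuffling if, for every input and every correct implementation, it rejects the shuffled call with probability at most $\delta$.

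Unlike a probability over a rounding model, this is a frequency over repeated tests on the hardware.

### 3.2 Assumptions

- **B1** *(Arithmetic.)* Each sum to which we apply the drift rule runs along a free axis and is evaluated by a tree in one format. It has $4\le n\le1/(16u)$ terms and no overflow or underflow.
- **B2** *(Oblivious order.)* The trees are independent of the shuffle. They may be unknown, random, and different at different output positions.
- **B3** *(Other operations.)* Every other operation has a finite interval rule that encloses its computed result whenever its operands are enclosed. The rule does not depend on positions along free axes. For a product it covers both the rounded and the fused value. For a library call it uses an accuracy profile, as in [1].
- **B4** *(Oracle.)* The oracle's own calculations are exact.

None of these assumptions concerns the distribution of rounding errors.

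## 4 The Drift Calculus

### 4.1 Overview

Fix $x\in\mathbb R^n\setminus\{0\}$ and $0<\delta\le1/2$. Let $\mu=s/n$, and let $x_\pi$ be $x$ in uniformly random order. Define

$$\lambda=\sqrt{2\ln\frac{6n^2}{u\delta}},\qquad
M=\frac{\min\{\|x\|_1,\ |s|+\lambda\|x\|_2/2\}}{1-2nu},\qquad
\omega=\frac{\lambda\|x\|_2}{2}+2nuM .$$

With high probability, every internal node with $m$ leaves holds a value in the *window*

$$I_m=\{a\in\mathbb F:\ |a|\le M,\ |a-m\mu|\le\omega\}.$$

The window is nonempty because it contains $\mathrm{fl}(m\mu)$. We also use

$$K=\Big\lfloor\sqrt{nM/\|x\|_1}\Big\rfloor,\qquad L=u\sqrt{nM\|x\|_1},\qquad R=4\lambda\sqrt n\,uM+2L+7u\|x\|_1 .$$

The allowance $R$ is always $O(\lambda\sqrt n\,u\|x\|_1)$, and it is smaller when the addends cancel.

### 4.2 Steps and Blocks

Call a node *large* if it has more than $K$ leaves. A large node is a *base*, a *step* or a *join* according as it has zero, one or two large children. The other child of a step is its *block*. For a step $v$, let $m_v$ be the number of leaves of its large child and $k_v\le K$ the number of leaves of its block.

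Bases and blocks partition the leaves. They are shallow, and joins are few, so worst-case bounds suffice for all three. Only steps can accumulate an error of linear order.

### 4.3 Drift

For a set $A$ of $k$ indices, put

$$y_A=\sum_{i\in A}\big(x_i+ku|x_i|\big).$$

For $k\le K$ this is an upper bound on the computed sum of those addends in any order. Let $e(a,y)=\mathrm{fl}^+(a+y)-a-y$, and discard its negligible cases by setting

$$\psi(a,y)=\begin{cases}e(a,y)&\text{if } M/n\le|a|\le M\text{ and }|y|\le|a|/3,\\0&\text{otherwise.}\end{cases}$$

Let $d_k(a)$ be the average of $\psi(a,y_A)$ over all $k$-subsets $A$. Define

$$w(m,k)=\max_{a\in I_m}d_k(a)\quad\text{if }k\le K<m,\qquad w(m,k)=0\quad\text{otherwise.}$$

**Definition 3 (Drift).** The drift of $x$ is $V(x)=V_n$, where

$$V_1=0,\qquad V_j=\max_{1\le k\le j/2}\big\{V_{j-k}+V_k+w(j-k,k)\big\}. \tag{3}$$

By induction, $V(x)$ is the maximum over all trees of $\sum_{\text{steps}}w(m_v,k_v)$. Since blocks are disjoint,

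$$V(x)\le\bar V(x):=n\max_{k\le K,\ a\in\mathbb F}\frac{d_k(a)}{k}\le\tfrac43\,nuM .$$

Blocks with several terms matter. Suppose the accumulator's spacing is $g$, a quarter of the addends have residue $3g/8$, and the rest have residue $-g/8$. Adding one random term has mean error zero. Adding the sum of two independently chosen terms has mean error $g/16$. Unrolling a loop can thus create a bias.

### 4.4 Checks

Put $U(x)=s+V(x)+R$ and $U(0)=0$. The oracle propagates intervals through the reference on the *unshuffled* input. If the addends of a sum are enclosed by vectors $l\le h$, the *drift rule* encloses the result in

$$[-U(-l),\ U(h)]. \tag{4}$$

All other operations follow B3. A final store rounds both endpoints to the output format, which is the rounding-interval check of [1]. The oracle accepts if every output lies in its interval.

## 5 Soundness, Tightness and the Square-Root Law

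Throughout, $4\le n\le1/(16u)$, the arithmetic is that of Section 2.1, and $C$ denotes an absolute constant. Full proofs are in Appendix A.

### 5.1 Soundness

**Theorem 1 (One sum).** For every $x$ and every tree $T$,

$$\Pr_\pi\big[T(x_\pi)>s+V(x)+R\big]\le\delta/2 .$$

Since $T(-x)=-T(x)$, the same theorem bounds the lower tail.

The proof reveals the leaves so that each accumulator is known before its block. The conditional mean of the step's error is then controlled by an average over the unrevealed addends. That average is close to $d_k(a)$ simultaneously for all accumulator values $a$.

**Theorem 2 (Whole programs).** Assume B1–B4. Suppose the drift rule is applied to $N$ scalar sums, each with parameter $\delta/N^2$. Then the oracle is $\delta$-sound under shuffling.

The addends of a later sum may depend on the shuffle in a complicated way, as when LayerNorm subtracts a computed mean. Monotonicity lets us replace them by their enclosures, which do not depend on it.

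### 5.2 Tightness

Let $\rho(x)$ be the best possible upper tolerance: the least $t$ such that $\Pr[T(x_\pi)-s>t]\le\delta$ for all trees $T$. Put

$$\Gamma=nu\omega\log_2n=O\Big(\big(\lambda nu\|x\|_2+(nu)^2|s|\big)\log n\Big).$$

**Theorem 3 (The drift is attained).** For every $x$ there are a tree $T^*$ and an input $x^+\in\mathbb F^n$ with $0\le x_i^+-x_i\le7\sqrt n\,u|x_i|$ such that

$$\Pr_\pi\Big[T^*(x^+_\pi)-\sum_i x_i^+\ \ge\ V(x)-C\Gamma\Big]\ge1-\delta/2 .$$

Consequently,

$$\rho(x)\ \le\ V(x)+R\ \le\ \rho(x^+)+C\Gamma .$$

If $n\le u^{-2/3}$, which for fp32 means $n\le65{,}536$, then $\Gamma=O(\lambda nu\|x\|_2\log n)$. Suppose also that the addends have comparable magnitudes, in the sense that $\sqrt n\|x\|_2=O(\|x\|_1)$. Then

$$\Gamma=O(\lambda\sqrt n\,u\|x\|_1\log n).$$

In this regime, any part of our tolerance beyond the square-root scale and its logarithmic factors is an error that a correct kernel makes on a nearby input, for nearly every shuffle.

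### 5.3 The Square-Root Law

The rule of thumb associated with Wilkinson replaces $n$ by $\sqrt n$ in error bounds [2, 3]. Section 2.2 shows that it can fail for the error itself. In the regime just described, it always holds for the error's fluctuations, up to logarithms.

**Theorem 4 (Fluctuations).** For every $x$, every tree $T$ and every median $\beta$ of $T(x_\pi)$,

$$\Pr_\pi\big[|T(x_\pi)-\beta|>C\Gamma\big]\le\delta .$$

The scale $nu\|x\|_2$ in $\Gamma$ cannot in general be replaced by $\sqrt n\,u\|x\|_1$. Sum $(1,u/2,\dots,u/2)$ sequentially. If the 1 lands at position $t$, the error is within $u$ of $-(n-t)u/2$, and $t$ is uniform.

For smooth data the drift is small as well.

**Theorem 5 (Smooth inputs).** Let $X_1,\dots,X_n$ be independent, with densities of total variation at most $\kappa$. Fix $H>0$ and $0\le\varepsilon\le1/4$. With probability at least $1-\delta$, every $x$ with $|x_i-X_i|\le\varepsilon|X_i|$ for all $i$ and $M(x)\le H$ satisfies

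$$\bar V(\pm x)\le C\big(\lambda\sqrt n\,uH+\kappa nu^2H^2+(\varepsilon+u)\|X\|_1\big).$$

For example, let the addends be uniform on $[1,2]$ and rounded to $\mathbb F$, with $n\le u^{-2/3}$. The tolerance is then $O(\lambda\sqrt n\,u\|x\|_1)$, although accepting every order would require a linear one.

For standard Gaussian addends rounded to $\mathbb F$, we may take $H=O(\lambda\sqrt n)$ with high probability. The tolerance is then $O(\lambda^2nu+\lambda^{1/2}n^{5/4}u)$. The model-based rule of [1] gives at least order $n^{3/2}u$.

## 6 Computing the Enclosure

The averages $d_k$ range over exponentially many subsets. Large blocks need few samples, however, because a tree contains few of them.

**Proposition 6 (Cost).** With probability at least $1-\delta/3$, a randomized algorithm estimates $V(x)$ and $\bar V(x)$ to within $R/3$. It uses $O(n^2)$ operations for $V$ and $O(n\log^2n)$ for $\bar V$, counting real arithmetic, rounding and sampling an index at unit cost.

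Either estimate, increased by $R/3$, can replace $V$ in (4). If the samples are independent of the shuffle, this at most doubles the failure bound of Theorem 2. Theorem 5 applies to both versions, whereas Theorem 3 concerns $V$ only.

## 7 Discussion

**Scope of tightness.** Theorem 3 concerns one sum. Interval propagation can lose cancellation between operations, and we do not claim optimality for whole programs. When a few addends dominate, or the sum cancels to $O(\|x\|_2)$, the gap $\Gamma$ exceeds the drift and the theorem gives no useful lower bound. The nearby input also matters: the rule resolves ties pessimistically, so it can be loose at an input with many exact ties.

**Constants.** We have not optimized them. For positive fp32 addends and $\delta=10^{-6}$, the allowance $R$ falls below the worst-case bound near $n=1{,}700$. The two enclosures can always be intersected.

**Other accumulators.** The drift rule does not cover truncating tensor-core accumulators, scans, or axes with fixed quantization blocks. Such operations enter Theorem 2 through B3.

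## 8 Related Work

**Test oracles.** The implementation class and the rounding-interval check are due to Shi [1]. TensorLean verifies deterministic round-off bounds that hold for every execution order [13]. Patel et al. test kernels with input transformations, including row permutations, that preserve every output bit [14]. Our shuffle deliberately changes the reduction order. Permuting operations to estimate round-off empirically goes back to Vignes and La Porte [15].

**Rounding models.** Higham and Mary obtain square-root bounds from independent or mean-independent errors [3, 4], and stochastic rounding satisfies the latter hypothesis [5]. Under that hypothesis, the bound of [4] for centered random data grows more slowly than our $n^{5/4}$. Hallman and Ipsen treat general trees [6]. Sao et al. derive second moments under unbiased rounding and report that bias limits their model on positive low-precision sums [7]. Bounds combining a bias with a fluctuation term appear in [8, 9], where the bias comes from an assumed law or from randomized rounding. Ours is computed from the data.

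**Actual rounding.** Rigorous analyses over input distributions treat programs with a fixed evaluation order [11, 12]. Jeendgar et al. compute the exact mean-square error of one ordered fp16 sum with random signs [10]. The observation that errors on a fixed grid depend on the addends' residues underlies reproducible summation [16]. The small mean of quantization error under a smooth density, used in Theorem 5, is classical [17]. Our concentration tools are those of Hoeffding, McDiarmid and Maurey [18–20].

## 9 Conclusion

Shuffling the input gives a kernel test a false-alarm guarantee under actual round-to-nearest arithmetic. The zero-mean assumption is replaced by a drift that the oracle computes without knowing the reduction tree. For single sums of at most $u^{-2/3}$ comparable terms, the resulting tolerance is optimal up to a small input perturbation and a square-root term with logarithmic factors. Tightness for heavy-tailed addends and for whole programs remains open.

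## Appendix A. Proofs

**Setting.** Write $x(A)=\sum_{i\in A}x_i$ and $|x|(A)=\sum_{i\in A}|x_i|$. Put

$$\theta=e^{-\lambda^2/2}=\frac{u\delta}{6n^2},\qquad q=\tfrac43uM .$$

Then $|\psi(a,y)|\le\min\{q,\tfrac43u|a|\}$. The definitions and $4\le n\le1/(16u)$ give $\lambda\ge4$, $|s|\le M$, $R=O(nu\omega)$, and

$$\frac{\|x\|_1}{\sqrt n}\le\|x\|_2\le M\le\tfrac87\|x\|_1,\qquad 1\le K\le\sqrt{8n/7}<n,\qquad K|\mu|\le\omega, \tag{5}$$

$$Ku\|x\|_1\le L,\qquad \frac{nuM}{K+1}\le L,\qquad L\le n^{3/4}uM . \tag{6}$$

For any $H>0$, at most $(\log_2n+2)/u\le n/u$ floats satisfy $H/n\le|a|\le H$.

Since $K(K+1)u<1$, we have $\gamma_{k-1}\le ku$ for $k\le K+1$. By (2), a block on a set $A$ of size $k$ has error at most $ku|x|(A)$. A base has height at most $K$, so its error is at most $(K+1)u|x|(A)$. There are at most $n/(K+1)$ bases, and one fewer joins than bases.

**Tail bounds.** We use the Azuma–Hoeffding inequality in the following form [18, 19]. If each of $r$ martingale differences lies, given the past, in an interval of length $c_i$, then their sum $Z$ satisfies

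$$\Pr\Big[|Z|>\tfrac\lambda2\big(\textstyle\sum_i c_i^2\big)^{1/2}\Big]\le2\theta . \tag{7}$$

This applies to $f-\mathbb Ef$, with all $c_i=c$, in two cases:

- $f$ is a function of $r$ independent variables, and changing one of them changes $f$ by at most $c$.
- $f$ is a function of $r$ draws without replacement, and transposing two members of the population changes $f$ by at most $c$.

In the second case, reveal the draws in order. Any two choices for the next draw are coupled by a transposition, so the conditional expectations differ by at most $c$.

**Lemma A.1 (Windows).** Fix a tree. With probability at least $1-u\delta$, the following holds for every $x'$ with $\|x'-x\|_1\le nuM$. In the run on $x'_\pi$, every rounding error is at most $uM$ in magnitude, and every node with $m$ leaves holds a value $a$ with $|a|\le M$ and $|a-m\mu|\le\omega$.

*Proof.* Select each index independently with probability $m/n$. The size of the selected set has mode $m$, so it equals $m$ with probability at least $1/(n+1)$. Apply (7) with $c_i=|x_i|$ and condition on that size. For a uniform $m$-subset $A$ this gives

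$$\Pr\big[|x(A)-m\mu|>\lambda\|x\|_2/2\big]\le2(n+1)\theta . \tag{8}$$

A union bound over the $2n-1$ nodes costs at most $6n^2\theta=u\delta$. Outside this event, every exact partial sum of $x$ in the tree has magnitude at most $(1-2nu)M$.

Replacing $x$ by $x'$ changes a partial sum by at most $nuM$. Inductively, the rounding errors at and below a node add at most $nuM$ more. Hence each value, before and after rounding, has magnitude at most $M$, and its own rounding error is at most $uM$. The same estimates give the distance from $m\mu$. ∎

For a step $v$, let $a_v$ be the value of its large child, $b_v$ the value of its block, and $A_v$ the set of indices that $\pi$ places in the block. A large child is an internal node, so $a_v\in\mathbb F$.

**Lemma A.2 (Steps follow their drift).** Fix a tree and a vector $x'$. Run the tree on $x'_\pi$, with $\psi$, $y_A$ and $d_k$ still defined from $x$. Except with probability $\delta/3+2\theta$,

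$$\Big|\sum_{\text{steps}}\big(\psi(a_v,y_{A_v})-d_{k_v}(a_v)\big)\Big|\le4\lambda\sqrt n\,uM .$$

*Proof.* List the leaves depth first, visiting the large child first at each step. Order the steps by the positions of their blocks. Let $P_v$ be the set of indices placed at or after the first leaf of $v$'s block, and let $r_v=|P_v|$. Let $F_v(a)$ be the average of $\psi(a,y_A)$ over the $k_v$-subsets of $P_v$.

The placements before the block determine $a_v$ and $P_v$. Given them, $A_v$ is a uniform $k_v$-subset of $P_v$. Thus the variables $\psi(a_v,y_{A_v})-F_v(a_v)$ are martingale differences lying in intervals of length $2q$. By (7), their sum has magnitude at most $\lambda q\sqrt n$, except with probability $2\theta$.

Now fix $v$ and $a$. The set $P_v$ is a uniform $r_v$-subset, so $\mathbb EF_v(a)=d_{k_v}(a)$. Replacing one of its members affects a fraction $k_v/r_v$ of the subsets and changes $F_v(a)$ by at most $2qk_v/r_v$. Hence

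$$|F_v(a)-d_{k_v}(a)|\le\lambda qk_v/\sqrt{r_v}$$

except with probability $2\theta$. There are at most $n$ steps, and at most $n/u$ floats $a$ for which $\psi(a,\cdot)$ can be nonzero. The inequality therefore holds for all $v$ and $a$ together, except with probability $2n^2\theta/u=\delta/3$. In particular it holds at $a=a_v$.

Counting positions from the end, the block of $v$ occupies $r_v,r_v-1,\dots,r_v-k_v+1$. Blocks are disjoint, so

$$\sum_v k_v/\sqrt{r_v}\le\sum_{r=1}^n r^{-1/2}\le2\sqrt n .$$

The total deviation is at most $3\lambda q\sqrt n=4\lambda\sqrt n\,uM$. ∎

**Proof of Theorem 1.** Both lemmas hold for $x'=x$ except with probability $u\delta+\delta/3+2\theta<\delta/2$. For a base, write $b$ for its value and $A$ for its index set. Telescoping over the large nodes gives

$$T(x_\pi)-s=\sum_{\text{bases}}\big(b-x(A)\big)+\sum_{\text{joins}}(\text{rounding error})+\sum_{\text{steps}}\big(\mathrm{fl}(a_v+b_v)-a_v-x(A_v)\big). \tag{9}$$

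By (6), the joins contribute at most $L$ in magnitude. Since $b_v\le y_{A_v}$, (1) bounds each step's term by $e(a_v,y_{A_v})+k_vu|x|(A_v)$. The bases and the terms $k_vu|x|(A_v)$ together contribute at most $(K+1)u\|x\|_1\le L+u\|x\|_1$.

For $|a|\le M$, the two discarded cases in the definition of $\psi$ give $|e(a,y)-\psi(a,y)|\le u(4|y|+M/n)$. Therefore

$$\sum_{\text{steps}}|e(a_v,y_{A_v})-\psi(a_v,y_{A_v})|\le4u(1+Ku)\|x\|_1+uM\le6u\|x\|_1 . \tag{10}$$

Lemma A.2 now yields $T(x_\pi)-s\le\sum_{\text{steps}}d_{k_v}(a_v)+R$. By Lemma A.1, $a_v\in I_{m_v}$, so the sum is at most $\sum_{\text{steps}}w(m_v,k_v)\le V(x)$. ∎

**Proof of Theorem 2.** Condition on the trees, which by B2 leaves the shuffle uniform. There are at most $N$ trees and $N$ pairs $(l,h)$ of addend enclosures. The pairs do not depend on the shuffle.

For each tree $T$ and each pair on the same axis and in the same format, Theorem 1 gives

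$$-U(-l)\le T(l_\pi)\qquad\text{and}\qquad T(h_\pi)\le U(h),$$

except with probability $\delta/N^2$. Here $\pi$ is that axis's permutation. With probability at least $1-\delta$ all these inequalities hold, so it does not matter which tree the shuffle assigns to which sum.

Undoing the shuffle matches each scalar of the run with a scalar of the reference. We show by induction on the program that each lies in its interval. For operations covered by B3 this is immediate. For a sum under the drift rule, the computed addends $t$ satisfy $l_\pi\le t\le h_\pi$ by induction. Monotonicity gives $T(l_\pi)\le T(t)\le T(h_\pi)$, so the result lies in (4). ∎

**Regular steps.** Call a step *regular* if, for some integer $j$,

$$[\,m_v|\mu|-4\omega,\ m_v|\mu|+4\omega\,]\subseteq[2^j,2^{j+1}].$$

Its *spacing* is then $g=2u2^j\le2uM$. Regularity and spacing do not depend on $\pi$.

For a regular step, let $a\in I_{m_v}$ and $|y|\le2\omega$. Both $|a|$ and $|a+y|$ lie in this binade, and $a$ is a multiple of $g$. Also $|a|\ge2^j\ge8\omega$, so no cutoff in $\psi$ applies. Hence

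$$\psi(a,y)=g\lfloor y/g+1/2\rfloor-y, \tag{11}$$

which does not depend on $a$.

**Lemma A.3 (Irregular steps are cheap).** In every tree,

$$u\sum_{\text{irregular steps}}(m_v|\mu|+\omega)\le23\,\Gamma .$$

*Proof.* Steps with $m_v|\mu|\le8\omega$ contribute at most $9n\omega$ to the sum. For any other irregular step, $m_v|\mu|$ is within $4\omega$ of a power $2^j$ with

$$4\omega<2^j\le|s|+4\omega\le(\sqrt n+4)\omega .$$

There are at most $\log_2n$ such powers. Each allows at most $8\omega/|\mu|+1\le9\omega/|\mu|$ values of $m_v$.

Subtrees with exactly $m$ leaves are disjoint, so at most $n/m$ steps have $m_v=m$. Each contributes at most $2m|\mu|$. One power of two therefore contributes at most $18n\omega$. The total is at most $9n\omega+18n\omega\log_2n\le23n\omega\log_2n$. ∎

**Proof of Theorem 3.** Let $T^*$ attain the maximum in (3). Choose

$$x_i^+\in\mathbb F\cap\big[x_i+3Ku|x_i|,\ x_i+6Ku|x_i|\big].$$

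Such a float exists. Indeed $6Ku\le3/8$, so the gaps between floats there are at most $\frac{11}{4}u|x_i|$, while the interval has length at least $3u|x_i|$. By (5), $6K\le7\sqrt n$. By (6), $\|x^+-x\|_1\le6L$.

If $n<6^4$, then $\|x\|_1=O(\omega)$. Both $|V(x)|$ and the error of any tree on $x^+$ are then $O(nu\omega)$, and the claim follows. So assume $n\ge6^4$. Then $6L\le nuM$, and Lemmas A.1 and A.2 both hold for $x'=x^+$ with probability at least $1-\delta/2$.

Identity (9) remains valid for the run on $x^+_\pi$, with $s$ and $x(A)$ still referring to $x$. Since $|x^+_i|\le\frac{11}8|x_i|$, a base has value

$$b\ge x(A)+\big(3K-\tfrac{11}8(K+1)\big)u|x|(A)\ge x(A).$$

A block has value

$$b_v\ge x(A_v)+\big(3K-\tfrac{11}8K\big)u|x|(A_v).$$

Thus $b_v>y_{A_v}$, unless the block's addends all vanish, in which case $b_v=y_{A_v}=0$. In both cases $\mathrm{fl}(a_v+b_v)\ge\mathrm{fl}^+(a_v+y_{A_v})$, by (1) or because $a_v\in\mathbb F$. So each step's term in (9) is at least $e(a_v,y_{A_v})$. The bound on joins, (10) and Lemma A.2 give

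$$T^*(x^+_\pi)-s\ge\sum_{\text{steps}}d_{k_v}(a_v)-R .$$

It remains to compare $d_{k_v}(a_v)$ with its maximum over the window. By (5), (6) and (8), a uniform subset $A$ of any size $k\le K$ has $|y_A|\le2\omega$, except with probability $2(n+1)\theta\le1/n$. At a regular step, (11) therefore shows that $d_{k_v}$ varies by at most $2q/n$ on $I_{m_v}$. At any step it varies by at most $\frac83u(m_v|\mu|+\omega)$. Lemma A.3 gives

$$\sum_{\text{steps}}d_{k_v}(a_v)\ge V(x)-2q-62\,\Gamma .$$

Finally, $\sum_i x_i^+-s\le6L$, and $q$, $L$ and $R$ are all $O(\Gamma)$. This proves the first claim. Since $1-\delta/2>\delta$, it implies $\rho(x^+)\ge V(x)-C\Gamma$. Theorem 1 gives $\rho(x)\le V(x)+R$, and enlarging $C$ absorbs $R$. ∎

**Proof of Theorem 4.** On the event of Lemma A.1, every block has $|b_v|\le K|\mu|+\omega\le2\omega$. Errors inside bases and blocks, together with those at joins, total at most $3L$ in magnitude. The error at an irregular step is at most $u(m_v|\mu|+3\omega)$, and these total $O(\Gamma)$ by Lemma A.3.

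Group the regular steps into *chains*: maximal sequences in which each step is the large child of the next. All steps of a chain have the same spacing $g$, because $m_v|\mu|$ grows by at most $\omega$ from one to the next. On the event, a chain performs the recursion

$$a\ \longmapsto\ \text{the multiple of }g\text{ nearest to }a+b_v,\ \text{with ties to the even multiple}.$$

For every $\pi$, let $Z(\pi)$ be the total rounding error of these recursions when each starts from $a=0$ and uses the actual block values.

Whether a step is a tie depends only on $b_v$. If it is not a tie, its error also depends only on $b_v$. If it is, its error depends only on $b_v$ and the parity of $a/g$, and it leaves an even multiple. Hence two recursions with the same block values and different starting multiples have identical errors, except possibly at the first tie, where they differ by at most $g$. We use this fact twice.

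First, the true error of each chain is within $g$ of its contribution to $Z$. A chain starts above a base, a join or an irregular step. Chains of the first two kinds number fewer than $2n/(K+1)$, so their spacings total at most $4L$. A chain above an irregular step $v$ has $g\le2u(m_v|\mu|+\omega)$, so these spacings total $O(\Gamma)$. On the event, therefore,

$$|T(x_\pi)-s-Z(\pi)|=O(\Gamma).$$

Second, changing one block value alters only the error at its own step and at the next tie of its chain. A transposition changes at most two block values, so it changes $Z$ by at most $8uM$. By (7), $|Z-\mathbb EZ|\le4\lambda\sqrt n\,uM=O(\Gamma)$ except with probability $2\theta$.

Thus $T(x_\pi)$ lies within $O(\Gamma)$ of $s+\mathbb EZ$, except with probability $u\delta+2\theta<\delta\le1/2$. Every median lies in the same interval. ∎

**Proof of Theorem 5.** We treat $x$; the argument for $-x$ is identical. Put

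$$\tilde\psi(a,y)=e(a,y)\,\mathbf 1\{|y|\le|a|/3\},\qquad q_H=\tfrac43uH,\qquad X_i'=X_i+\varepsilon|X_i| .$$

Define $y'_A$ from $X'$ as $y_A$ is defined from $x$. Let $D_k(a)$ be the average of $\tilde\psi(a,y'_A)$ over all $k$-subsets.

Values $|a|<H/n$ contribute at most $q_H$ to $\bar V(x)$. So consider $H/n\le|a|\le M(x)$, where $\psi(a,\cdot)=\tilde\psi(a,\cdot)$. We have $y_A\le y'_A$, so monotonicity of $\mathrm{fl}^+$ gives

$$e(a,y_A)\le e(a,y'_A)+y'_A-y_A .$$

Also $|e(a,y)-\tilde\psi(a,y)|\le4u|y|$. Averaging over $A$ yields, for every admissible $x$,

$$d_k(a)\le D_k(a)+C(\varepsilon+u)\,k\|X\|_1/n . \tag{12}$$

For $|a|\le H$, changing one $X_i$ changes $D_k(a)$ by at most $2q_Hk/n$. Apply (7) and take a union bound over $k\le n$ and the floats with $H/n\le|a|\le H$. Except with probability $\delta/3$, all of them satisfy

$$D_k(a)\le\mathbb ED_k(a)+\lambda q_Hk/\sqrt n . \tag{13}$$

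Each summand of $y'_A$ is the image of some $X_i$ under a map that is linear on each half-line, with slopes in $[1/2,2]$. Its density therefore has total variation $O(\kappa)$. Convolution with a probability measure does not increase total variation, so the same bound holds for the density of $y'_A$.

The function $\mathrm{fl}^+(z)-z$ integrates to zero between consecutive floats. For $|z|\le\frac43H$ the spacing is at most $2q_H$. The primitive of $\tilde\psi(a,\cdot)$ is consequently bounded by $q_H^2$, and integration by parts gives $|\mathbb ED_k(a)|\le C\kappa q_H^2$.

Combine this with (12) and (13), and multiply by $n/k$. The two signs together fail with probability at most $2\delta/3$. ∎

**Proof of Proposition 6.** For each $k\le K$, draw $\lceil n/k^2\rceil$ independent uniform $k$-subsets. Let $\hat d_k(a)$ be the sample mean of $\psi(a,y_A)$. By (7) and a union bound,

$$|\hat d_k(a)-d_k(a)|\le\lambda qk/\sqrt n$$

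for all $k$ and $a$, except with probability $2Kn\theta/u\le\delta/3$. The block sizes of any tree sum to at most $n$. Replacing $d_k$ by $\hat d_k$ therefore changes $V$ and $\bar V$ by at most $\lambda q\sqrt n\le R/3$.

There are $O(n)$ sampled sets, of total size $O(n\log n)$. Divide the floats with $M/n\le|a|\le M$ into $O(\log n)$ classes by sign, binade and parity of $a/g$, where $g$ is the binade's spacing. If $|y|\le|a|/3$, the spacing at $a+y$ is $g/2$, $g$ or $2g$.

For fixed $y$, the function $a\mapsto\psi(a,y)$ on one class is thus piecewise constant with $O(1)$ jumps. It jumps only where $a+y$ changes binade or $|a|$ passes $3|y|$. Sorting the jumps constructs all the $\hat d_k$, and the estimate of $\bar V$, in $O(n\log^2n)$ operations. Range-maximum queries give all the window maxima in $O(nK\log^2n)=O(n^2)$ operations, and recursion (3) takes $O(n^2)$ more. ∎
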